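# Convergence of the optimization landscape in an augmented block Lanczos method for quadratic minimization with orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Lanczos method of Feng and Wu minimizes ${\rm tr}(U^THU)+2\,{\rm tr}(U^TG)$ over $n\times\ell$ matrices with orthonormal columns by restricting $U$ to a block Krylov subspace. Its analysis concerns the global minimizer of the reduced problem. However, problems of this form are NP-hard, and the reduced one is solved in practice by a local method. We prove that the landscape seen by the local method also converges.

Let $\Delta$ be the spread of the spectrum of $H$. Suppose that the starting block contains the range of $G$ and has overlap $\sigma>0$ with the $\ell+1$ lowest eigenvectors of $H$. Appending $\ell+1$ Gaussian columns gives $\log(1/\sigma)=O(\log n)$ with high probability. In exact arithmetic, after $O(\varepsilon^{-1/2}\log(2/(\sigma\varepsilon)))$ steps, the barrier heights of the reduced and full problems differ by at most $\varepsilon\ell\Delta$. Every local minimizer of either problem that is deeper than $\varepsilon\ell\Delta$ has a counterpart in the other, with the same value to this accuracy. With $\ell+d+1$ eigenvectors, the persistent homology of the sublevel sets converges in all degrees up to $d$. No spectral gap, uniqueness or nondegeneracy is assumed. Neither the number $\ell+d+1$ nor the exponent $1/2$ can be lowered. We also show that the local minimizers deeper than $\varepsilon\ell\Delta$ take at most $(O(\log(2/\varepsilon)))^{\ell(\ell+1)}$ values, independently of $n$.

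## 1. Introduction

This paper concerns the quadratic minimization problem with orthogonality constraints (QMPO)
$$
\min_{U\in\mathbb O^{n\times\ell}}\ \big\{f(U):={\rm tr}(U^THU)+2\,{\rm tr}(U^TG)\big\},\qquad n>\ell\ge1. \tag{1.1}
$$
Here $H\in\mathbb R^{n\times n}$ is symmetric, $G\in\mathbb R^{n\times\ell}$, and $\mathbb O^{n\times\ell}=\{U: U^TU=I\}$. The problem includes the unbalanced Procrustes problem [11, 24], and it appears in orthogonal regression and graph clustering [12]. Its optimality conditions are standard.

**Theorem 1.1** ([2, 11]). *A point $U\in\mathbb O^{n\times \ell}$ is critical for (1.1) if and only if $HU+U\Lambda+G=0$ for a symmetric $\Lambda$. The Hessian at such a point is the form*
$$
\Xi\mapsto 2\,{\rm tr}(\Xi^TH\Xi)+2\,{\rm tr}(\Xi\Lambda\Xi^T),\qquad U^T\Xi+\Xi^TU=0. \tag{1.2}
$$
*Every local minimizer is second-order critical, that is, it is critical and (1.2) is nonnegative.*

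For $\ell=1$, (1.1) is the trust-region subproblem on a sphere. It has at most one local minimizer that is not global [14], and the Lanczos method of Gould et al. [13] solves it at large scale. Carmon and Duchi [6] proved gap-free convergence of the optimal value. They treated the hard case by adding a random starting vector.

For $\ell>1$, the available methods include the Riemannian trust-region (RTR) method [1], the generalized power iteration [19] and an eigenvalue-based iteration [24]. Chen, Cheng and Holtz [7] showed that a sequential subspace method containing the $\ell$ lowest eigenvectors of $H$ converges to critical points whose multipliers obey a spectral bound.

Feng and Wu [12] project (1.1) onto the block Krylov subspace generated by $G$. They prove convergence rates for the *global* minimizer of the reduced problem. They assume that $I\otimes H+\Lambda_*\otimes I$ is nonsingular, where $\Lambda_*$ is the optimal multiplier, and they ask whether this can be weakened.

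Their implementation solves the reduced problem by RTR, which is a local method. Shu [22] has since proved that (1.1) is NP-hard, so an efficient global solver cannot be expected in general. The behavior of the method therefore depends on a question that [12] does not address. Does the reduced problem have the same local minimizers as the full problem, separated by the same barriers? The projection removes almost all directions, and with them almost all paths along which one could leave a poor point. It can turn a problem with no deep trap into one that has such a trap, even when the Lanczos process runs to termination (Section 4.1).

We show that a modest enlargement of the starting block prevents this. Let $\Delta$ be the spread of the spectrum of $H$. Let $\sigma>0$ be the overlap of the starting block with the $p$ lowest eigenvectors, as defined in (2.2). After $O(\varepsilon^{-1/2}\log(2/(\sigma\varepsilon)))$ steps in exact arithmetic, the following hold with error $\varepsilon\ell\Delta$ (Theorem 3.8 and Corollary 3.10).

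* If $p=\ell$, the optimal value is reproduced. This case applies to the original method of [12] and does not need its nonsingularity assumption.
* If $p=\ell+1$, so are all barrier heights, and the values of all local minimizers that are deeper than the error.
* If $p=\ell+d+1$, so is the persistent homology of the sublevel sets in degrees $0,\dots,d$.

The convergence is linear if there is a gap after the $p$th eigenvalue. To our knowledge, earlier analyses of Krylov methods for (1.1) do not control barriers or the topology of sublevel sets.

The proof has two parts. The first is a theorem of Lefschetz type: padding $H$ with an eigenvalue that is not too low leaves the low-degree homology of every sublevel set unchanged. Its proof follows Bott's Morse-theoretic approach to the hyperplane theorem [5]. Its simplest case, that padding does not change the minimum, is essentially [7, Theorem 2]. The second part deforms the whole manifold $\mathbb O^{n\times\ell}$ into the padded reduced problem, by moving the tail of each matrix in the Lanczos basis into the padding. We bound the cost with a discrete form of the IMS localization formula for Schrödinger operators [9].

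Section 2 describes the method and defines convergence of the landscape. Section 3 contains the convergence analysis. Section 4 proves sharpness and derives further consequences, and Section 5 concludes.

We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $H$ and assume $\Delta:=\lambda_n-\lambda_1>0$. The columns of $W_p$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$. The Ritz values of $H$ on a subspace $\mathcal W$ are $\theta_1(\mathcal W)\le\theta_2(\mathcal W)\le\cdots$. The range of a matrix is $\mathcal R(\cdot)$, and $t_+=\max\{t,0\}$. Singular homology with coefficients in $\mathbb Z/2$ is denoted by $\mathsf H_i$.

## 2. An augmented block Lanczos method for the large-scale QMPO

Let $V_1$ have orthonormal columns with $\mathcal R(G)\subseteq\mathcal R(V_1)$, and put
$$
\mathcal K_k=\mathcal R([V_1,HV_1,\dots,H^{k-1}V_1]).
$$
The block Lanczos process computes an orthonormal basis $\mathbf V_k$ of $\mathcal K_k$ and the block tridiagonal matrix $T_k=\mathbf V_k^TH\mathbf V_k$. Dependent vectors are dropped, so we do not exclude breakdown.

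For a subspace $\mathcal W$, let $\mathbb O(\mathcal W)=\{U\in\mathbb O^{n\times\ell}:\mathcal R(U)\subseteq\mathcal W\}$. The *reduced problem* is the minimization of $f$ over $\mathbb O(\mathcal W)$. For $\mathcal W=\mathcal K_k$ and $U=\mathbf V_kP$, it reads
$$
\min_{P^TP=I}\ {\rm tr}(P^TT_kP)+2\,{\rm tr}(P^T\mathbf V_k^TG). \tag{2.1}
$$
The *overlap* of the starting block is the $p$th largest singular value
$$
\sigma=\sigma_p(W_p^TV_1). \tag{2.2}
$$
The method of [12] starts from $G$ alone. The following variant ensures a positive overlap for every $G$, by the device used in [6] for $\ell=1$.

> **Algorithm 1.** Input: $H$, $G$, an integer $p\ge\ell$, and a number of steps $k$.
> 1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times p}$, and let $V_1$ be an orthonormal basis of $\mathcal R([G,\Omega])$.
> 2. Run $k$ block Lanczos steps from $V_1$.
> 3. Apply a local or global solver to (2.1), and return $U_k=\mathbf V_kP_k$.

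The analysis depends on $V_1$ only through $\sigma$. For instance, if $W_{\ell+1}^TG$ has rank $\ell$, then one extra Gaussian column almost surely gives $\sigma>0$ for $p=\ell+1$.

We compare the two problems through their sublevel sets
$$
X^a=\{U\in\mathbb O^{n\times\ell}:f(U)\le a\},\qquad X^a_{\mathcal W}=X^a\cap\mathbb O(\mathcal W).
$$
The *barrier height* $B(U,U')$ is the least $a$ for which a path in $X^a$ joins $U$ to $U'$. The *depth* of a local minimizer is
$$
{\rm dep}(U)=\inf\{B(U,U'): f(U')<f(U)\}-f(U).
$$
This is how far one must climb from $U$ to reach a better point. It is infinite at a global minimizer. The quantities $B_{\mathcal W}$ and ${\rm dep}_{\mathcal W}$ are defined in the same way within $\mathbb O(\mathcal W)$.

**Definition 2.1.** A subspace $\mathcal W$ is *$(d,\omega)$-faithful* if the following hold for all $a\in\mathbb R$ and $0\le i\le d$.

* (F1) The image in $\mathsf H_i(X^{a+\omega})$ of each class of $\mathsf H_i(X^a)$ comes from $\mathsf H_i(X_{\mathcal W}^{a+\omega})$.
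* (F2) Each class of $\mathsf H_i(X^a_{\mathcal W})$ that vanishes in $X^a$ vanishes in $X^{a+\omega}_{\mathcal W}$.

For $i=0$, (F1) says that no basin is lost, and (F2) says that no barrier is created, both up to the error $\omega$.

The spaces $\mathsf H_i(X^a)$, $a\in\mathbb R$, are described by their *barcode* [3, 8]. This is a finite list of intervals $[b,c)$, called bars, which record the levels at which classes appear and disappear. Their finite endpoints are critical values of $f$. A local minimizer $U$ of depth $D>0$ gives a bar in degree $0$ that starts at $f(U)$ and has length at least $D$. Indeed, below the level $f(U)+D$, the component of $U$ contains no point with a lower value.

## 3. Convergence analysis

We begin with three known results. The first collects standard facts of semialgebraic geometry.

**Lemma 3.1** ([4, 10]). *Let $f$ be a smooth semialgebraic function on $\mathbb O^{n\times\ell}$. Then $f$ has finitely many critical values, and its sublevel sets have finite-dimensional homology. For each $a$ and all $b>a$ close enough to $a$, the inclusions $\{f\le a\}\subseteq\{f<b\}\subseteq\{f\le b\}$ are homotopy equivalences.*

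The second is the basic theorem of Morse theory. Degenerate critical points are allowed, because a lower bound on the index survives a small perturbation to a Morse function on each compact band of levels.

**Lemma 3.2** ([15, §§3 and 22]). *Let $\chi$ be a smooth function with compact sublevel sets on a manifold $\mathcal N$, and let $c$ be a regular value. Suppose that the Hessian has at least $r$ negative eigenvalues at every critical point with $\chi>c$. Then $\mathsf H_i(\mathcal N,\{\chi\le c\})=0$ for $i<r$.*

The third is the induced matching theorem of Bauer and Lesnick, applied to the maps $\mathsf H_i(X^a_{\mathcal W})\to\mathsf H_i(X^a)$.

**Lemma 3.3** ([3]). *Let $\mathcal W$ be $(d,\omega)$-faithful. In each degree $i\le d$, there is a one-to-one partial matching between the bars of the full and reduced problems that covers every bar longer than $\omega$. If a full bar $[b,c)$ is matched with a reduced bar $[\hat b,\hat c)$, then $b\le\hat b\le b+\omega$ and $c\le\hat c\le c+\omega$.*

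• **First, we study the effect of padding.** For $\mu\in\mathbb R$, define
$$
\tilde f(Y)={\rm tr}(U^THU)+2\,{\rm tr}(U^TG)+\mu\|Z\|_F^2,\qquad Y=\begin{pmatrix}U\\ Z\end{pmatrix}\in\mathbb O^{(n+\ell)\times\ell}. \tag{3.1}
$$
This is the QMPO for $H\oplus\mu I_\ell$, with $G$ extended by zero rows. Let $\tilde X^a=\{\tilde f\le a\}$. We identify $X^a$ with the subset of $\tilde X^a$ on which $Z=0$. In the next theorem, $n=\ell$ is allowed.

**Theorem 3.4.** *Let $\ell\le p\le n$ and $\mu\ge\lambda_p$. For every $a$,*
$$
\mathsf H_i(\tilde X^a,X^a)=0\qquad(i\le p-\ell).
$$
*In particular, $\min\tilde f=\min f$, and $\mathsf H_i(X^a)\to\mathsf H_i(\tilde X^a)$ is an isomorphism for $i<p-\ell$.*

*Proof.* Fix $a$. By Lemma 3.1 we can choose $b>a$ with three properties:

* $f$ has no critical value in $(a,b]$;
* $X^a\subseteq X^{a'}$ is a homotopy equivalence for $a\le a'\le b$;
* $\tilde X^a\subseteq\mathcal N:=\{\tilde f<b\}$ is a homotopy equivalence.

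Put $\psi(Y)=\|Z\|_F^2$ and $F_s=\tilde f+s\psi$ for $s>0$.

*Step 1. There is $s_0>0$ such that $\{F_s\le a'\}$ deformation retracts onto $X^{a'}$ whenever $s\ge s_0$ and $a'\le b$.*

On this set $s\psi\le b-\min\tilde f$, so $\psi\le1/4$ if $s_0$ is large. A point with $\psi\le1/4$ has a unique representation
$$
Y(Q,Z)=\begin{pmatrix}Q(I-Z^TZ)^{1/2}\\ Z\end{pmatrix},\qquad Q\in\mathbb O^{n\times\ell}.
$$
In these coordinates $\tilde f$ is a smooth function of $Q$ and $Z^TZ$. By compactness, there is a constant $c_0$ with
$$
\Big|\frac{d}{dt}\tilde f(Y(Q,tZ))\Big|\le2c_0t\|Z\|_F^2\qquad(0\le t\le1).
$$
If $s\ge c_0$, then $F_s(Y(Q,tZ))$ is nondecreasing in $t$. Letting $t$ run from $1$ to $0$ gives the retraction.

*Step 2. At a critical point of $F_s$ with $Z\ne0$, the Hessian has at least $p-\ell+1$ negative eigenvalues.*

The function $F_s$ is the QMPO objective for $H\oplus(\mu+s)I$. The last $\ell$ rows of its first-order condition are $(\mu+s)Z+Z\Lambda=0$. Let $z$ be a unit vector in $\mathcal R(Z^T)$. Then $\Lambda z=-(\mu+s)z$ and $Z^TZz\ne0$.

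Consider the vectors
$$
v=\begin{pmatrix}w\\ \alpha Zz\end{pmatrix},\qquad w\in\mathcal R(W_p),\quad\alpha\in\mathbb R,\quad Y^Tv=0.
$$
They form a space of dimension at least $p+1-\ell$. If $w=0$, then $0=Y^Tv=\alpha Z^TZz$, so $v=0$. For $v\ne0$, the matrix $vz^T$ is tangent at $Y$, and the Hessian (1.2) on it equals
$$
2w^T(H-(\mu+s)I)w\le-2s\|w\|^2<0.
$$

*Step 3. We combine all the penalties into one function.*

Choose $\kappa>0$ with $2s_0\kappa<b-a$, and define on $\mathcal N$
$$
\chi=\frac{\psi+\kappa}{b-\tilde f}.
$$
For every $s>0$,
$$
\chi-\frac1s=\frac{F_s-(b-s\kappa)}{s(b-\tilde f)}. \tag{3.2}
$$
Hence $\{\chi\le1/s\}=\{F_s\le b-s\kappa\}$, which is compact. By Sard's theorem, there is $s_1\in[s_0,2s_0]$ such that $1/s_1$ is a regular value of $\chi$.

Let $Y$ be a critical point of $\chi$ with $\chi(Y)=1/s>1/s_1$. The numerator in (3.2) vanishes at $Y$. Thus $Y$ is critical for $F_s$, and the Hessians of $\chi$ and $F_s$ at $Y$ differ by a positive factor. If $Z=0$, then $U$ is a critical point of $f$ with value $b-s\kappa\in(a,b)$, which we have excluded. So Step 2 applies, and Lemma 3.2 gives
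$$
\mathsf H_i(\mathcal N,\{\chi\le1/s_1\})=0\qquad(i\le p-\ell).
$$
The inclusions $X^a\subseteq X^{b-s_1\kappa}\subseteq\{\chi\le1/s_1\}$ and $\tilde X^a\subseteq\mathcal N$ are homotopy equivalences. This proves the first assertion.

The case $i=0$ shows that $X^a$ is nonempty whenever $\tilde X^a$ is. The isomorphisms follow from the long exact sequence of the pair. ∎

• **Second, we reduce faithfulness to matrix inequalities.**

**Definition 3.5.** Let $\tau\ge\lambda_1$, $\eta\ge0$ and $A=H-\tau I$. A *$(\tau,\eta)$-cutoff* for $\mathcal W$ is a symmetric matrix $C$ with $0\preceq C\preceq I$, $\mathcal R(C)\subseteq\mathcal W$, $CG=G$, and
$$
(I-C)A(I-C)\succeq0,\qquad CAC\preceq A+\eta I. \tag{3.3}
$$

**Theorem 3.6.** *Suppose that $\mathcal W$ has a $(\tau,\eta)$-cutoff and $\dim\mathcal W\ge p\ge\ell$. Put $\nu=(\theta_p(\mathcal W)-\tau)_+$ and $\omega=\ell(\eta+\nu)$.*

(i) *The minimum of $f$ over $\mathbb O(\mathcal W)$ is at most $\min f+\omega$.*

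(ii) *If $p>\ell$, then $\mathcal W$ is $(p-\ell-1,\omega)$-faithful.*

(iii) *If $p>\ell$, then every second-order critical point $U$ of the reduced problem, with multiplier $\Lambda$, satisfies*
$$
\|HU+U\Lambda+G\|_F^2\le\ell(\Delta+\eta)(\eta+2\nu).
$$

*Proof.* Pad both problems with $\mu=\tau+\nu$. Since $\mu\ge\theta_p(\mathcal W)\ge\lambda_p$, Theorem 3.4 applies to both. Write $\tilde X^a_{\mathcal W}$ for the sublevel sets of the padded reduced problem.

Let $E=I-C$ and $C_t=I-tE$ for $0\le t\le1$. By (3.3),
$$
C_tAC_t=(1-t)A+tCAC-t(1-t)EAE\preceq A+\eta I.
$$
Define a continuous family of maps $h_t:\mathbb O^{n\times\ell}\to\mathbb O^{(n+\ell)\times\ell}$ by
$$
h_t(U)=\begin{pmatrix}C_tU\\ Z_t\end{pmatrix},\qquad Z_t=(I-U^TC_t^2U)^{1/2}.
$$
Then $G^TC_tU=G^TU$, and
$$
U^TC_tHC_tU+\mu Z_t^2=U^TC_tAC_tU+\tau I+\nu Z_t^2\preceq U^THU+(\eta+\nu)I. \tag{3.4}
$$
Taking traces gives $\tilde f(h_t(U))\le f(U)+\omega$. The map $h_0$ is the inclusion. Since $\mathcal R(C)\subseteq\mathcal W$, we have
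$$
h_t(X^a)\subseteq\tilde X^{a+\omega},\qquad h_t(X_{\mathcal W}^a)\subseteq\tilde X_{\mathcal W}^{a+\omega},\qquad h_1(X^a)\subseteq\tilde X_{\mathcal W}^{a+\omega}. \tag{3.5}
$$

(i) Apply the last inclusion with $a=\min f$. Padding does not change the reduced minimum, so (i) follows.

(ii) Let $i<p-\ell$ and $c\in\mathsf H_i(X^a)$. By Theorem 3.4 for the reduced problem, the class $(h_1)_*c\in\mathsf H_i(\tilde X_{\mathcal W}^{a+\omega})$ comes from some $c'\in\mathsf H_i(X_{\mathcal W}^{a+\omega})$. The homotopy $h_t$ shows that $c$ and $c'$ agree in $\tilde X^{a+\omega}$. By Theorem 3.4 for the full problem, they agree in $X^{a+\omega}$. This is (F1).

Now let $c\in\mathsf H_i(X^a_{\mathcal W})$ vanish in $X^a$. By the last inclusion in (3.5), $(h_1)_*c=0$ in $\tilde X_{\mathcal W}^{a+\omega}$. By the middle inclusion, $c$ itself vanishes there. By Theorem 3.4, it vanishes in $X_{\mathcal W}^{a+\omega}$. This is (F2).

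(iii) Let $\Lambda z=\gamma z$ with $\|z\|=1$. Put $x=Uz$ and $r=(H+\gamma I)x+Gz$. The reduced first-order condition says that $r\perp\mathcal W$.

The span of the $\ell+1$ lowest Ritz vectors contains a unit vector $w$ with $U^Tw=0$. Testing (1.2) on $wz^T$ gives $\gamma\ge-\theta_{\ell+1}(\mathcal W)$, so $\gamma+\tau\ge-\nu$. Since $Ex\in\mathcal W$ and $EG=0$,
$$
x^TEAx=-(\gamma+\tau)\,x^TEx\le\nu.
$$
Therefore $x^TCACx\ge x^TAx-2\nu$.

Next, $Cr=0$, $r^Tx=0$ and $r^TAx=\|r\|^2$. Testing the second inequality in (3.3) on $x-tr$ gives
$$
x^TAx-2\nu\le x^TAx+\eta-2t\|r\|^2+t^2(\Delta+\eta)\|r\|^2.
$$
With $t=1/(\Delta+\eta)$ we obtain $\|r\|^2\le(\Delta+\eta)(\eta+2\nu)$. Sum this over an orthonormal eigenbasis of $\Lambda$. ∎

• **Third, we construct a cutoff from the block tridiagonal structure.**

**Theorem 3.7.** *Let $1\le j\le k$, $m=k+1-j$ and $\tau\ge\lambda_1$. Suppose that $x^T(H-\tau I)x\ge g\|x\|^2$ for all $x\perp\mathcal K_j$, where $g\ge0$. Then $\mathcal K_k$ has a $(\tau,\eta)$-cutoff with*
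$$
\eta=\frac{\pi^2\Delta}{8m^2}.
$$
*If $g>0$, it also has one with*
$$
\eta=\frac{g}{(q^m-1)^2},\qquad q=1+\frac2\pi\sqrt{g/\Delta}.
$$
*In both formulas, $\Delta$ may be any positive upper bound for $\lambda_n-\lambda_1$.*

*Proof.* Put $\mathcal K_0=\{0\}$. For $i\le k$, let $\Pi_i$ be the orthogonal projector onto $\mathcal K_i\cap\mathcal K_{i-1}^\perp$, and let $\Pi_{k+1}$ project onto $\mathcal K_k^\perp$. Then $\Pi_iA\Pi_{i'}=0$ for $|i-i'|>1$. Shifting $H$ by the midpoint of its spectrum shows that $\|\Pi_iA\Pi_{i+1}\|_2\le\Delta/2$.

For angles $0=\varphi_1=\dots=\varphi_j\le\dots\le\varphi_{k+1}=\pi/2$, set
$$
C=\sum_i\cos\varphi_i\,\Pi_i,\qquad S=\sum_i\sin\varphi_i\,\Pi_i.
$$
The ranges of $I-C$ and $S$ lie in $\mathcal K_j^\perp$, and $\mathcal R(C)\subseteq\mathcal K_k$. Thus $SAS\succeq gS^2$, and every condition in Definition 3.5 holds except possibly the last.

The $(i,i')$ block of $CAC+SAS-A$ is $(\cos(\varphi_i-\varphi_{i'})-1)\Pi_iA\Pi_{i'}$. With $x_i=\Pi_ix$, it follows that
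$$
x^T(CAC-A)x\le\frac\Delta4\sum_{i=1}^k(\varphi_{i+1}-\varphi_i)^2\big(\|x_i\|^2+\|x_{i+1}\|^2\big)-g\sum_{i=1}^{k+1}\sin^2\!\varphi_i\,\|x_i\|^2. \tag{3.6}
$$
The choice $\varphi_{j+i}=\pi i/(2m)$, $0\le i\le m$, gives the first value of $\eta$.

For the second value, take $\varphi_{j+i}=\beta(q^i-1)$ with $\beta=\pi/(2(q^m-1))$. Then for every $i\le k$,
$$
\varphi_{i+1}-\varphi_i\le(q-1)(\varphi_i+\beta)\le(q-1)(\varphi_{i+1}+\beta).
$$
So the coefficient of $\|x_i\|^2$ in the first term of (3.6) is at most
$$
\frac\Delta2(q-1)^2(\varphi_i+\beta)^2\le\frac{4g}{\pi^2}(\varphi_i^2+\beta^2)\le g\sin^2\!\varphi_i+\frac g{(q^m-1)^2}.
$$
Substitution in (3.6) completes the proof. ∎

• **Fourth, we prove the main theorem.**

**Theorem 3.8.** *Let $\ell\le p<n$ and $\mathcal R(G)\subseteq\mathcal R(V_1)$, and suppose that $\sigma=\sigma_p(W_p^TV_1)>0$. Let $0<\varepsilon\le1$, $\Gamma=(\lambda_{p+1}-\lambda_p)/\Delta$, and*
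$$
k\ \ge\ 3\left\lceil\frac1{\sqrt{\max\{\varepsilon,\Gamma\}}}\,\ln\frac{32}{\sigma^2\varepsilon}\right\rceil. \tag{3.7}
$$

(i) *The minimum of (2.1) exceeds that of (1.1) by at most $\varepsilon\ell\Delta$.*

(ii) *If $p=\ell+d+1$ with $d\ge0$, then $\mathcal K_k$ is $(d,\varepsilon\ell\Delta)$-faithful. Hence the barcodes of (1.1) and (2.1) in degrees $0,\dots,d$ are matched as in Lemma 3.3, with $\omega=\varepsilon\ell\Delta$.*

(iii) *If $p>\ell$, every second-order critical point $P_k$ of (2.1), with multiplier $\Lambda_k$ and $U_k=\mathbf V_kP_k$, satisfies*
$$
\|HU_k+U_k\Lambda_k+G\|_F\le\tfrac32\Delta\sqrt{\varepsilon\ell}.
$$

*Proof.* Let $\xi=\max\{\varepsilon,\Gamma\}\le 1$. Let $N$ be the ceiling in (3.7), and put $j=N+1$ and $h=\xi\Delta/8$. If $\mathcal K_j=\mathbb R^n$, there is nothing to prove. Otherwise we compare $\theta_p(\mathcal K_k)$ with $\theta_1(\mathcal K_j^\perp)$, using Chebyshev polynomials as in [17, 21].

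Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$, and define
$$
\alpha=\frac1{\mathcal T_N(1+2h/\Delta)},\qquad \rho_c(t)=\alpha\,\mathcal T_N\big(1+2(c-t)/\Delta\big).
$$
Then $|\rho_c|\le\alpha$ on $[c,c+\Delta]$, and $\rho_c\ge1$ on $(-\infty,c-h]$. We have $1/\alpha=\cosh(2N\,{\rm arsinh}\sqrt{\xi/8})$. Concavity gives ${\rm arsinh}\sqrt{\xi/8}\ge\frac{\ln2}2\sqrt\xi$. Hence $\alpha^2\le4\exp(-N\sqrt\xi)\le\sigma^2\varepsilon/8$, and so
$$
\Delta\alpha^2/\sigma^2\le h. \tag{3.8}
$$
By the definition of $\sigma$, there is a $p$-dimensional subspace $\mathcal S\subseteq\mathcal R(V_1)$ on which $\|W_p^Tx\|\ge\sigma\|x\|$.

Take $c=\lambda_p+h$. For $x\in\mathcal S$, the vector $y=\rho_c(H)x$ lies in $\mathcal K_j$ and satisfies
$$
\|y\|\ge\sigma\|x\|,\qquad y^T(H-cI)y\le\Delta\alpha^2\|x\|^2.
$$
These vectors form a $p$-dimensional space. By (3.8) and the min-max theorem,
$$
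\theta_p(\mathcal K_k)\le\lambda_p+2h. \tag{3.9}
$$

Next take $c=\lambda_{p+1}$. Let $y\perp\mathcal K_j$ be a unit vector, and let $y_0$ be its spectral component for the eigenvalues at most $c-h$. These eigenvalues are among the first $p$, and $\rho_c\ge1$ on them. So there is $x\in\mathcal S$ with
$$
\rho_c(H)W_pW_p^Tx=y_0,\qquad\|x\|\le\|y_0\|/\sigma.
$$
Since $\rho_c(H)x\in\mathcal K_j$,
$$
0=y^T\rho_c(H)x\ge\|y_0\|^2-\alpha\|x\|.
$$
Thus $\|y_0\|\le\alpha/\sigma$, and $y^THy\ge c-h-\Delta\|y_0\|^2\ge\lambda_{p+1}-2h$. Together with (3.9), this gives
$$
\theta_1(\mathcal K_j^\perp)-\theta_p(\mathcal K_k)\ge(\Gamma-\xi/2)\Delta. \tag{3.10}
$$

We now apply Theorem 3.7, with $m=k-N\ge2N\ge2\xi^{-1/2}\ln(32/\varepsilon)$.

If $\Gamma\le\varepsilon$, take $\tau=\min\{\theta_1(\mathcal K_j^\perp),\theta_p(\mathcal K_k)\}$ and $g=0$. Then $\nu\le\varepsilon\Delta/2$ by (3.10), and $\eta=\pi^2\Delta/(8m^2)\le\varepsilon\Delta/2$.

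If $\Gamma>\varepsilon$, take $\tau=\theta_p(\mathcal K_k)$ and $g=\xi\Delta/2$, as (3.10) permits. Then $\nu=0$ and $\ln q=\ln(1+\sqrt{2\xi}/\pi)\ge\sqrt\xi/3$. Hence $q^m\ge(32/\varepsilon)^{2/3}\ge1+\varepsilon^{-1/2}$, and again $\eta\le\varepsilon\Delta/2$.

In both cases $\eta,\nu\le\varepsilon\Delta/2$, so Theorem 3.6 gives all three assertions. ∎

**Corollary 3.9.** *Let $0<\zeta<1$. With probability at least $1-\zeta$, the starting block of Algorithm 1 satisfies $\sigma^2\ge\zeta^3/(8np^4)$. In this event, the conclusions of Theorem 3.8 hold after*
$$
O\Big(\max\{\varepsilon,\Gamma\}^{-1/2}\log\frac n{\zeta\varepsilon}\Big)
$$
*steps, with no assumption on $G$ or on the spectrum of $H$.*

*Proof.* The matrix $M=W_p^T\Omega$ is a standard Gaussian $p\times p$ matrix. The distance from one column to the span of the others is distributed as the absolute value of a standard normal variable. With probability at least $1-\zeta/2$, all $p$ distances exceed $\zeta/(2p)$, and then $\|M^{-1}\|_F^2\le4p^3/\zeta^2$. By Markov's inequality, $\|\Omega\|_F^2\le2np/\zeta$ with probability at least $1-\zeta/2$. Finally, $\sigma\ge\sigma_p(M)/\|\Omega\|_2$. ∎

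**Remark 3.1.** The bounds do not involve $\|G\|$, an optimal multiplier, or a growth constant at a minimizer. With $p=\ell$ and $V_1$ obtained from $G$ alone, part (i) covers the method of [12] whenever $W_\ell^TG$ is nonsingular.

• **Fifth, we translate the result into statements about local minimizers.** By Theorem 3.8, the next corollary applies to $\mathcal W=\mathcal K_k$ with $p=\ell+1$ and $\omega=\varepsilon\ell\Delta$.

**Corollary 3.10.** *Let $\mathcal W$ be $(0,\omega)$-faithful.*

(i) *For every $U\in\mathbb O^{n\times\ell}$, there is $\hat U\in\mathbb O(\mathcal W)$ with $B(U,\hat U)\le f(U)+\omega$.*

(ii) *For all $\hat U,\hat U'\in\mathbb O(\mathcal W)$,*
$$
B(\hat U,\hat U')\le B_{\mathcal W}(\hat U,\hat U')\le B(\hat U,\hat U')+\omega.
$$

(iii) *If $\hat U$ is a reduced local minimizer with ${\rm dep}_{\mathcal W}(\hat U)=D>\omega$, then (1.1) has a local minimizer $U$ with $f(\hat U)-\omega\le f(U)\le f(\hat U)$ and ${\rm dep}(U)\ge D-\omega$.*

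(iv) *If $U$ is a local minimizer of (1.1) with ${\rm dep}(U)=D>\omega$, then there is a reduced local minimizer $\hat U$ with $f(U)\le f(\hat U)\le f(U)+\omega$ and ${\rm dep}_{\mathcal W}(\hat U)\ge D-\omega$.*

*Proof.* Part (i) is (F1) for the class $[U]$. Part (ii) is (F2) for the class $[\hat U]-[\hat U']$.

For (iii), let $\mathcal C$ be the component of $\{f<f(\hat U)+D-\omega\}$ that contains $\hat U$. The function $f$ attains its minimum on $\mathcal C$ at some $U$. This is a local minimizer of depth at least $D-\omega$. Suppose that $f(U)+\omega<f(\hat U)$. By (i), $\mathcal C$ contains a point $\hat U'\in\mathbb O(\mathcal W)$ with $f(\hat U')<f(\hat U)$. By (ii), $B_{\mathcal W}(\hat U,\hat U')<f(\hat U)+D$. This contradicts the definition of $D$.

For (iv), let $\mathcal C$ be the component of $\{f<f(U)+D\}$ that contains $U$. Then $f\ge f(U)$ on $\mathcal C$. By (i), $\mathcal C\cap\mathbb O(\mathcal W)$ contains a point with value at most $f(U)+\omega$. A minimizer $\hat U$ of $f$ on $\mathcal C\cap\mathbb O(\mathcal W)$ has the required properties. ∎

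**Remark 3.2.** Suppose that a local solver for (2.1) stops at $\hat U$, and that some descent path in the full manifold leads from $\hat U$ to a value $v$. By (i) and (ii), a path in the reduced manifold reaches a value at most $v+\omega$ without rising above $f(\hat U)+2\omega$. If $v+\omega\le f(\hat U)$, it need not rise above $f(\hat U)+\omega$. In this sense the discarded directions offer no escape route that the reduced problem lacks.

## 4. Sharpness and further consequences

### 4.1. The size of the starting block

**Theorem 4.1.** *Let $p=\ell+d+1$. Suppose that $H$ has the eigenvalue $0$ with multiplicity $p$ and that its other eigenvalues lie in $[1/2,1]$. Let the nuclear norm of $G$ be at most $1/32$. If $V_1$ has fewer than $p$ columns, then the terminal Krylov subspace $\mathcal K=\mathcal K_n$ is not $(d,1/4)$-faithful.*

*Proof.* The subspace $\mathcal K$ is invariant under $H$, and $p':=\dim(\mathcal K\cap\ker H)<p$. Let $f_0(U)={\rm tr}(U^THU)$, so that $|f-f_0|\le1/16$. If $\mathcal K$ were $(d,1/4)$-faithful for $f$, it would be $(d,3/8)$-faithful for $f_0$.

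On $\{f_0\le3/8\}$, the component $Z$ of $U$ orthogonal to $\ker H$ has $\|Z\|_F<1$. Scaling $Z$ to zero, as in Step 1 of Theorem 3.4, retracts this set onto $\{f_0=0\}\cong\mathbb O^{p\times\ell}$. It also retracts the reduced set onto $\mathbb O(\mathcal K\cap\ker H)\cong\mathbb O^{p'\times\ell}$. Conditions (F1) and (F2) at $a=0$ would then give
$$
\mathsf H_i(\mathbb O^{p'\times\ell})\cong\mathsf H_i(\mathbb O^{p\times\ell})\qquad(i\le d).
$$
But $\mathbb O^{p\times\ell}$ is $d$-connected, whereas $\mathbb O^{p'\times\ell}$ is either empty or has nonzero reduced homology in degree $p'-\ell\le d$. ∎

The case $d=0$ concerns the block size $\ell$ used in [12]. For a generic small $G$ we have $p'=\ell$, and the two components of the orthogonal group give two reduced basins. They are separated by a barrier of height at least $1/2-1/16$. In the full problem, every sublevel set is connected, by Theorem 4.3 below.

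### 4.2. The number of steps

The next example uses the tridiagonal matrix familiar from lower bounds in convex optimization [18].

**Theorem 4.2.** *For all $p\ge\ell$ and $k\ge1$, there are $H$, $G$ and $V_1$ with $\mathcal R(G)\subseteq\mathcal R(V_1)$ and $\sigma=1$ for which the minimum of (2.1) exceeds that of (1.1) by at least $\ell\Delta/(16(k+1)^2)$.*

*Proof.* Let $N=2k+1$ and $\beta=N^{-1/2}$. Let $L_N={\rm tridiag}(-1,2,-1)$ have order $N$. Put
$$
H=0_p\oplus(I_\ell\otimes L_N),\qquad G=\begin{pmatrix}0\\-\beta I_\ell\otimes e_1\end{pmatrix},\qquad V_1=[W_p,\ G/\beta].
$$
Then $\Delta<4$ and $\sigma=1$.

The vector $x=\beta L_N^{-1}e_1$ has entries $\beta(N+1-i)/(N+1)$, so $\|x\|\le1$. Complete the columns of $I_\ell\otimes x$ to unit length with mutually orthogonal vectors of $\ker H$. This gives a feasible point with value $-\ell\beta^2N/(N+1)$.

The space $\mathcal K_k$ contains only the first $k$ coordinates of each copy of $L_N$. Dropping the constraint in (2.1) therefore gives the lower bound $-\ell\beta^2k/(k+1)$. The difference between the two values is $\ell/((2k+1)(2k+2))$, which proves the claim. ∎

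Faithfulness with error $\omega$ forces the two minima to differ by at most $\omega$. Thus the gap-free step count for parts (i) and (ii) of Theorem 3.8 is optimal up to its logarithmic factor.

### 4.3. The depth and number of local minimizers

The same tools give information on (1.1) itself. The first result holds for every $G$.

**Theorem 4.3.** *For all $U,U'\in\mathbb O^{n\times\ell}$,*
$$
B(U,U')\le\max\{f(U),f(U')\}+\sum_{i=1}^\ell(\lambda_{\ell+1}-\lambda_i).
$$

*Proof.* Pad with $\mu=\lambda_{\ell+1}$, and put $U_t=(1-t)U+tU'$. Along the path with upper block $U_t$ and lower block $(I-U_t^TU_t)^{1/2}$, the function $\tilde f$ equals
$$
(1-t)f(U)+tf(U')-t(1-t)\,{\rm tr}\big((U-U')^T(H-\mu I)(U-U')\big).
$$
Since $\|U-U'\|_2\le2$, this is at most the stated bound. By Theorem 3.4 with $p=\ell+1$, the two points are joined at that level without padding. ∎

The second result bounds the number of deep features independently of $n$. We split the spectrum into dyadic bands, an idea familiar from Wilson's logarithmic discretization [23].

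**Theorem 4.4.** *Let $d\ge0$, $0<\varepsilon\le1$ and $J=\lceil\log_2(4/\varepsilon)\rceil$. Every instance of (1.1) has a $(d,\varepsilon\ell\Delta)$-faithful subspace of dimension at most*
$$
\ell+d+1+J(J+1)\,{\rm rank}(G).
$$
*The number of bars of (1.1) in degrees $0,\dots,d$ that are longer than $\varepsilon\ell\Delta$ is at most*
$$
\big(11((J+1)^2+d)\big)^{\ell(\ell+1)/2}. \tag{4.1}
$$
*In particular, the local minimizers of depth greater than $\varepsilon\ell\Delta$ take at most $(4(J+1))^{\ell(\ell+1)}$ distinct values.*

*Proof.* Let $p=\ell+d+1$. If $n\le p$, take $\mathcal W=\mathbb R^n$. Otherwise put $\tau=\lambda_p$, and split $\mathcal R(W_p)^\perp$ into invariant subspaces $\mathcal E_0,\dots,\mathcal E_J$ as follows. On $\mathcal E_0$, the eigenvalues of $H-\tau I$ lie in $[0,2^{-J}\Delta]$. On $\mathcal E_i$ with $i\ge1$, they lie in $(2^{-i}\Delta,2^{1-i}\Delta]$.

In each $\mathcal E_i$, form the $J$-step Krylov subspace generated by the projection of $G$. Apply the construction of Theorem 3.7 within $\mathcal E_i$, with $j=1$ and $m=J$. Its proof of (3.3) uses only the lower bound $g$ and the bound on the spread.

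For $i=0$, it gives $\eta\le\pi^22^{-J}\Delta/8\le\varepsilon\Delta$. For $i\ge1$, both $g$ and the bound on the spread can be taken as $2^{-i}\Delta$. Then $q=1+2/\pi>\sqrt2$. Since $J\ge2$, we have $(q^J-1)^2\ge2^J/4\ge1/\varepsilon$, so again $\eta\le\varepsilon\Delta$.

Let $\mathcal W$ be the sum of $\mathcal R(W_p)$ and these $J+1$ Krylov subspaces. The direct sum of the identity on $\mathcal R(W_p)$ and the $J+1$ matrices $C$ is a $(\tau,\varepsilon\Delta)$-cutoff for $\mathcal W$. Also $\theta_p(\mathcal W)=\tau$. Theorem 3.6 proves the first assertion.

By Lemma 3.3, it remains to count all bars of the reduced problem. Let $m_0=\dim\mathcal W$ and $s=\ell(\ell+1)/2$. By the stability of barcodes [8], a sufficiently small perturbation of the linear term does not decrease the number of bars. By Sard's theorem, we may therefore assume that the reduced objective is a Morse function. It then has at most as many bars as critical points.

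Each nondegenerate critical point gives a nonsingular solution of the first-order system. This system has $m_0\ell$ equations of degree at most one in each of $P$ and $\Lambda$, and $s$ quadratic equations in $P$ alone. The two-homogeneous Bézout theorem [16] bounds the number of its isolated solutions by the coefficient of $x^{m_0\ell}y^s$ in $(x+y)^{m_0\ell}(2x)^s$; compare [20]. This coefficient is
$$
2^s\binom{m_0\ell}{s}\le\Big(\frac{4\mathrm e\,m_0}{\ell+1}\Big)^s.
$$
Since $m_0\le(\ell+1)((J+1)^2+d)$, we obtain (4.1). Local minimizers of positive depth with distinct values give distinct bars in degree $0$, which proves the last assertion. ∎

### 4.4. Other objectives

Inequality (3.4) holds in the semidefinite order, so the argument extends beyond (1.1). Let
$$
\mathcal D=\{(M,G^TU):\ \lambda_1I\preceq M\preceq\lambda_nI,\ \|U\|_2\le1\},
$$
where $M$ is a symmetric $\ell\times\ell$ matrix.

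**Theorem 4.5.** *Let $\Phi$ be smooth and semialgebraic near $\mathcal D$. Suppose that its gradient $K$ in the first argument satisfies $K\succeq0$ and ${\rm tr}\,K\le L$ on $\mathcal D$. Under the hypotheses of Theorem 3.8 with $p=3\ell+d+2$, the subspace $\mathcal K_k$ is $(d,\varepsilon L\Delta)$-faithful for the objective $\Phi(U^THU,G^TU)$.*

*Proof.* Use the cutoff from the proof of Theorem 3.8. For it, $\mu=\tau+\nu=\theta_p(\mathcal K_k)$ lies in $[\lambda_1,\lambda_n]$. Set $\tilde f(Y)=\Phi(U^THU+\mu Z^TZ,G^TU)$. By (3.4) and the mean value theorem, $h_t$ raises the objective by at most $L(\eta+\nu)\le\varepsilon L\Delta$. The proof of Theorem 3.6(ii) therefore applies, provided that padding preserves homology in degrees up to $d$.

Steps 1 and 3 of Theorem 3.4 are unchanged. In Step 2, the last rows of the first-order condition become $Z(\mu K+sI+\Lambda)=0$. Take a unit vector $z\in\mathcal R(Z^T)$. Consider the vectors $w\in\mathcal R(W_p)$ that are orthogonal to the columns of $U$, $HU$ and $G$. They form a space of dimension at least $d+2$.

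Replacing $U$ by $U+twz^T$ is a tangent variation. It leaves $G^TU$ fixed and changes $U^THU$ by $t^2(w^THw)zz^T$. For $w\ne0$, the second derivative of the Lagrangian is therefore
$$
2(z^TKz)\,w^T(H-\mu I)w-2s\|w\|^2<0.
$$
The relative homology thus vanishes in degrees up to $d+1$, which gives isomorphisms in degrees up to $d$. The same argument applies to the reduced problem, with $T_k$ in place of $H$. ∎

Examples are the weighted objective ${\rm tr}(U^THUK)+2\,{\rm tr}(U^TG)$ with a fixed $K\succeq0$, and the correlation objective $-({\rm tr}\,G^TU)^2/{\rm tr}(U^THU)$ with $H\succ0$.

## 5. Concluding remarks

If the starting block contains the range of $G$ and overlaps the $\ell+1$ lowest eigenvectors of $H$, the block Lanczos projection reproduces the barriers and the deep local minimizers of a QMPO. The error is of order $\ell\Delta/k^2$ up to logarithmic factors, and it decays linearly in the presence of a gap. Each further eigenvector gives one more degree of homology. This justifies applying a local solver to the reduced problem in place of the full one.

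The results do not say that a local solver finds a global minimizer, since deep traps of the full problem are preserved as well. The projection may also create or remove local minimizers whose depth is below the error. For such reduced minimizers, we have the residual bound of Theorem 3.8(iii) and the escape property of Remark 3.2. We have not studied rounding errors, and we do not know whether the exponent in (4.1) is optimal.
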